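# Noise-Proof Subsidies in Binary-Action Coordination Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Planner offers subsidies so that the players of a binary-action global game participate exactly when the state exceeds a target. Heijmans (2023) derives one scheme that achieves this as noise vanishes. We characterize all such schemes and ask which of them work for every distribution of the i.i.d., bounded signal noise. When externalities depend only on the number of participants and increase strictly in it, we give a complete answer. The scheme must rank the players in tiers. Each tier either receives Heijmans's subsidies, computed as if earlier tiers participate and later tiers do not, or has proportional marginal externalities and receives a mixture of divide-and-conquer subsidies. Any other scheme works for at most a nowhere dense set of noise densities. For strictly increasing externalities that may depend on who participates, the set of solutions is independent of the noise if and only if the game has a weighted potential.

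## 1 Introduction

A policymaker who wants to start a network technology or rescue a joint investment must anticipate what each participant expects of the others. Global games make these expectations determinate, but derive them from the errors in people's private information. A regulator may know what adoption costs and how much adopters gain from one another. She is unlikely to know how their errors are distributed, and that distribution can decide which equilibrium is played even when errors are arbitrarily small. This paper asks which subsidies she can use without knowing it.

Our starting point is Heijmans (2023). There are $N$ players who choose 0 or 1. Playing 0 pays $c_i$. Playing 1 pays $x+w_i(n)+s_i$, where $x$ is a state observed with noise, $n$ is the number of other players who choose 1, and $s_i$ is a subsidy. The Planner wants play to switch from 0 to 1 at a critical state $\tilde x$. Heijmans approaches this problem by requiring every player to switch exactly at the *signal* $\tilde x$. His Theorem 1 states that, for small noise, a unique scheme does so, and that this scheme is close to
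$$
s_i^*=c_i-\tilde x-\frac1N\sum_{n=0}^{N-1}w_i(n). \tag{1}
$$
Notably, (1) does not involve the noise distribution. Borrowing a term from Morris and Shin (2003), we call it the *Laplacian* scheme.

We solve the underlying problem, in which switching points need only converge to $\tilde x$. Theorem 1 describes all its solutions under a given noise density, and measures how far any other scheme misses the target. The solutions are indexed by the players' relative switching points, and (1) is the case in which these coincide.

Theorem 2, the main result, determines which solutions share with (1) the property of working under every noise density. We call them *noise-proof*. If each $w_i(n)$ is strictly increasing, a scheme is noise-proof exactly when it ranks the players in tiers of two kinds. A tier of the first kind receives its own Laplacian subsidies. In a tier of the second kind, marginal externalities are proportional across members, and subsidies are any mixture of divide-and-conquer subsidies. There is no intermediate degree of robustness: a scheme that works on an open set of noise densities, however small, works for all of them.

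We also treat strictly increasing externalities that depend on identities, and noise distributions that differ across players. Lastly, we show that exact uniqueness of equilibrium in Heijmans's theorem needs more than a continuous prior. A positive, continuously differentiable prior suffices.

*Related literature.*—Global games are due to Carlsson and van Damme (1993). Frankel, Morris and Pauzner (2003) prove limit uniqueness under strategic complementarities. They show that the selection can depend on the noise, and give sufficient conditions of potential type under which it does not; see also Basteck, Daniëls and Heinemann (2013). Theorem 1 is a quantitative application of their translation argument. Exact uniqueness for smooth priors is in the spirit of Mathevet (2010). The main novelty here is the necessity half of Theorem 2 and its extensions.

Sákovics and Steiner (2012) observe that subsidies redistribute optimism among players whose switching points are nearly equal, and use this to find the cheapest policy in a game of regime change. Leister, Zenou and Zhou (2022) study common switching points and subsidies on networks. Divide-and-conquer schemes come from Segal (2003), Winter (2004) and Bernstein and Winter (2012).

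Two papers are closest to our question. Serrano-Padial (2020) shows, for large populations, that payoffs must be separable in type and average action for the selection to be robust to the noise. Our Proposition 1(i) is a finite-player relative of that result. Theorem 2 is finer, since it decides robustness scheme by scheme in games whose selection generally does depend on the noise. Morris, Oyama and Takahashi (2023) characterize the action profiles of a binary-action supermodular game that are selected under some noise distribution. They use lotteries over orderings of the players, as do Oyama and Takahashi (2020) and Morris, Oyama and Takahashi (2022, 2024). That work is not confined to i.i.d. errors, and the restriction matters: (1) is noise-proof under i.i.d. errors, but typically not under a wider class (Proposition 2).

Section 2 gives an example and Section 3 the model. Section 4 states the theorems, and Section 5 explains the steps behind them. Section 6 contains extensions, and Section 7 concludes. Proofs are collected in the Appendix.

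## 2 A Simple Example

There are three players, with $w_1(n)=w_2(n)=n$, $w_3(n)=n^2$ and $c=(2,2,4)$. The target is $\tilde x=0$. The Laplacian scheme is $(1,1,7/3)$.

The scheme $(2,1,0)$ is cheaper and also works. If $x>0$, action 1 is dominant for player 1, then for player 2, and then for player 3. If $x<0$, action 0 spreads in the reverse order. Each of the six orderings of the players gives such a divide-and-conquer scheme.

Other solutions depend on the noise. Let the negative of each error be uniform on $[0,1]$ with probability $\beta$, and uniform on $[4,5]$ otherwise. Suppose players 1 and 2 switch at the same signal, and player 3 switches two units of noise higher. As the state rises, player 1 switches before player 3 with probability $1-\beta(1-\beta)$. Both of player 3's opponents switch before him with probability $1-\beta+\beta^3$. By Theorem 1 below, the subsidies that support this behavior are
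$$
\left(\tfrac{23}{18},\tfrac{23}{18},\tfrac{28}{27}\right)\ \text{ if }\beta=\tfrac13,
\qquad
\left(\tfrac{23}{18},\tfrac{23}{18},\tfrac{32}{27}\right)\ \text{ if }\beta=\tfrac23 .
$$
Reversing the skew of the noise changes what player 3 must be paid, even in the limit.

Theorem 2 lists the schemes that are free of this dependence. In the example they are the single point $(1,1,7/3)$ and six line segments. Each segment joins two divide-and-conquer schemes whose orderings differ by a swap of neighbors.

## 3 The Game

The set of players is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Player $i$ gets $c_i$ from action 0. From action 1 he gets $x+w_i(S)+s_i$, where $S$ is the set of other players who choose 1. A negative $s_i$ is a tax. Each $w_i$ is nondecreasing with respect to inclusion, and we put $M=\max_i(\max w_i-\min w_i)$.

Externalities are *strict* if each $w_i$ is strictly increasing. They are *aggregative* if $w_i(S)$ depends only on $|S|$, and we then write $w_i(|S|)$. The aggregative case is Heijmans's base model.

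The state $x$ has a positive, continuous density $g$ on $\mathbb R$. Player $i$ observes $x+\varepsilon\eta_i$, where $0<\varepsilon\le1$. The errors $\eta_i$ are independent of $x$ and i.i.d. with density $f$. The density $f$ belongs to $\mathcal F$, the set of densities with bounded support, which we endow with the $L^1$ distance. Since $\varepsilon$ absorbs changes of scale, we take the support to lie in $[-1/2,1/2]$ whenever a single $f$ is fixed. We write $h(u)=f(-u)$ for the density of $\xi_i=-\eta_i$, and $H$ for its distribution function. The resulting game is $\Gamma^\varepsilon(s)$.

### 3.1 Concepts and notation

*Strategies.* A strategy $p_i$ maps signals to probabilities of playing 1. For $y\in\mathbb R^N$, the profile $p^y$ has each player $i$ play 1 exactly at signals of at least $y_i$. Uniqueness of equilibrium ignores behavior at the switching points.

*Iterated dominance.* Strictly dominated actions are eliminated signal by signal and iteratively (IESDS). By complementarity, each round leaves a largest and a smallest profile. Their limits survive, as does every Bayesian Nash equilibrium.

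*Distances.* On $\mathbb R^N$ we use the maximum norm, and $\mathbf 1=(1,\dots,1)$.

*Flatness of the prior.* The prior matters only on the interval
$$
I_s=\big[\min_i(c_i-s_i-\max w_i)-1,\ \max_i(c_i-s_i-\min w_i)+1\big].
$$
Let $\kappa_s(\varepsilon)$ be the maximum of $g(x)/g(x')-1$ over $x,x'\in I_s$ with $|x-x'|\le\varepsilon$. It tends to zero with $\varepsilon$, and it is $O(\varepsilon)$ if $g$ is continuously differentiable.

## 4 Implementing Subsidies

### 4.1 The Planner's Problem

The Planner fixes $\tilde x$ and announces $s$ before the state is drawn. The *error* of a profile, $\operatorname{err}(p)$, is the infimum of the numbers $\delta\ge0$ such that every player plays 1 at all signals above $\tilde x+\delta$ and 0 at all signals below $\tilde x-\delta$.

A scheme $s$ *implements $\tilde x$ under $f$* if the supremum of $\operatorname{err}(p)$ over profiles that survive IESDS in $\Gamma^\varepsilon(s)$ tends to zero as $\varepsilon\to0$. It is *noise-proof* if it implements $\tilde x$ under every $f\in\mathcal F$.

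### 4.2 Known Noise

Suppose player $i$ switches at the signal $\tilde x+\varepsilon z_i$. We call $z_i$ his *offset*. As the state rises, players switch in increasing order of $z_i+\xi_i$. Define
$$
U_i(z)=\mathbb E\,w_i\big(\{j:z_j+\xi_j<z_i+\xi_i\}\big),
\qquad
\mathcal S(f)=\{c-\tilde x\mathbf 1-U(z):z\in\mathbb R^N\}.
$$
Thus $U_i(z)$ is the expected externality that $i$ receives from his predecessors. Rescaling the noise leaves $\mathcal S(f)$ unchanged.

**Theorem 1.** *Fix a noise density $f$ supported in $[-1/2,1/2]$.*

*(i) For every scheme $s$ and every profile $p$ that survives IESDS in $\Gamma^\varepsilon(s)$,*
$$
\big|\operatorname{err}(p)-\operatorname{dist}(s,\mathcal S(f))\big|\le (N+1)\varepsilon+3M\kappa_s(\varepsilon).
$$
*In particular, $s$ implements $\tilde x$ under $f$ if and only if $s\in\mathcal S(f)$.*

*(ii) Let $g$ be continuously differentiable and let $z\in\mathbb R^N$. For all small $\varepsilon$, exactly one scheme makes $p^{\tilde x\mathbf 1+\varepsilon z}$ the unique equilibrium. That scheme is $c-\tilde x\mathbf 1-U(z)+O(\varepsilon)$.*

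At $z=0$ all orderings are equally likely. We write $s^*=c-\tilde x\mathbf 1-U(0)$, which is (1) in the aggregative case. Part (ii) at $z=0$ is therefore Heijmans's theorem for smooth priors.

### 4.3 Unknown Noise

A *tiering* is an ordered partition of $\mathcal N$. Consider a tier $T$, and let $A$ be the union of the earlier tiers. Each ordering of $T$ defines *divide-and-conquer* subsidies
$$
c_i-\tilde x-w_i\big(A\cup\{j\in T: j\text{ precedes }i\}\big),\qquad i\in T.
$$
Let $\mathcal C(T|A)$ be the convex hull of these $|T|!$ vectors and let $s^*(T|A)$ be their average. In the aggregative case,
$$
s_i^*(T|A)=c_i-\tilde x-\frac1{|T|}\sum_{n=|A|}^{|A|+|T|-1}w_i(n).
$$
Subsidies of this form appear in Proposition 3 of Heijmans (2023), for groups with different critical states.

The tier is *aligned* if there are weights $\lambda_i>0$ such that
$$
\lambda_i\big[w_i(S\cup\{j\})-w_i(S)\big]=\lambda_j\big[w_j(S\cup\{i\})-w_j(S)\big] \tag{2}
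$$
for all distinct $i,j\in T$ and all $S$ with $A\subseteq S\subseteq (A\cup T)\setminus\{i,j\}$. This says that the game among $T$, with earlier tiers playing 1 and later tiers playing 0, has a weighted potential (Monderer and Shapley, 1996). In the aggregative case it says that the vectors
$$
\big(w_i(n+1)-w_i(n)\big)_{n=|A|}^{|A|+|T|-2},\qquad i\in T,
$$
are positive multiples of one another. With strict externalities, every tier of one or two players is aligned. We call $\mathcal N$ aligned if it is aligned as a single tier.

**Theorem 2.** *Let externalities be aggregative and strict. For any scheme $s$, the following are equivalent.*

*(i) $s$ is noise-proof.*

*(ii) $s$ implements $\tilde x$ under every $f$ in some nonempty open subset of $\mathcal F$.*

*(iii) There is a tiering such that, for each tier $T$, either $s_T=s^*(T|A)$, or $T$ is aligned and $s_T\in\mathcal C(T|A)$.*

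*If these conditions fail, the set of densities under which $s$ implements $\tilde x$ is closed and nowhere dense in $\mathcal F$.*

The noise-proof schemes thus form a finite union of explicit polytopes. The theorem also yields a sense in which the Laplacian scheme is unique.

**Corollary 1.** *Let externalities be aggregative and strict. If $\mathcal N$ is aligned, the set of noise-proof schemes is $\mathcal C(\mathcal N|\emptyset)$. Otherwise, every noise-proof scheme other than $s^*$ has at least two tiers, and $s^*$ is an isolated point of the noise-proof set.*

## 5 Analysis

We first relate surviving strategies to the map $U$, which gives Theorem 1. We then study how $U$ responds to the noise density, which gives Theorem 2. None of the lemmas assumes aggregative externalities.

### 5.1 Monotonicity

**Lemma 1.** *Fix $f$ supported in $[-1/2,1/2]$.*

*(i) If $z_i-z_i'\ge z_j-z_j'$ for all $j$, then $U_i(z)\ge U_i(z')$. Adding a common constant to all offsets does not change $U$.*

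*(ii) $U(\mathbb R^N)=U([0,N-1]^N)$, and this set is compact.*

*(iii) $\mathcal S(f)$ contains every divide-and-conquer scheme and is contained in $\mathcal C(\mathcal N|\emptyset)$.*

Part (i) says that the player whose offset rises most becomes weakly more optimistic at his switching point.

### 5.2 Subsidies and Switching Points

Let $D_i(v;y)$ be player $i$'s expected gain from playing 1, subsidy included, at signal $v$ against $p^y_{-i}$. Call $y$ *indifferent* if $D_i(y_i;y)=0$ for all $i$. Put $\rho=\varepsilon/2+M\kappa_s(\varepsilon)$.

**Lemma 2.** *Fix $f$ supported in $[-1/2,1/2]$. There are a smallest and a largest indifferent vector, $\underline y$ and $\overline y$.*

*(i) Every surviving strategy of $i$ plays 0 below $\underline y_i$ and 1 above $\overline y_i$. If $\underline y=\overline y$, then $p^{\overline y}$ is the unique equilibrium.*

*(ii) Every indifferent $y$ satisfies $\|y+U(y/\varepsilon)-c+s\|\le\rho$. Moreover, $\|\overline y-\underline y\|\le2\rho$.*

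The lemma does not require incentives to be monotone in a player's own signal.

### 5.3 Varying the Noise

Sufficiency in Theorem 2 rests on the next lemma. It expresses, in terms of subsidies, the known fact that potentials make selection independent of the noise.

**Lemma 3.** *Let $T$ be an aligned tier. For every $f\in\mathcal F$, the set $\mathcal S(f)$ of the game among $T$, with $A$ playing 1 and all remaining players playing 0, equals $\mathcal C(T|A)$.*

For necessity it helps to allow unbounded noise and infinite gaps between offsets. Let $\mathcal D$ be the closure of the set of arrays $(z_i-z_j)_{i,j}$ in $[-\infty,\infty]^{N\times N}$. It is compact. For any density $h$ and any $d\in\mathcal D$, put
$$
U_i^h(d)=\mathbb E\,w_i\big(\{j\ne i:\xi_j-\xi_i<d_{ij}\}\big).
$$
An array $d$ defines a tiering: $i$ and $j$ share a tier if $d_{ij}$ is finite, and $j$ is in an earlier tier if $d_{ij}=+\infty$. Within a tier, $d_{ij}=z_i-z_j$ for some finite offsets. Players of a tier who have the same offset form a *block*.

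Let $\mathcal H$ be the set of positive, bounded, continuous densities, with the $L^1$ distance. Call $h\in\mathcal H$ *steep* if, for some $C>0$, we have $H(u)=C\exp(-e^{u^2})$ for all sufficiently negative $u$.

Given $s$, put $t=c-\tilde x\mathbf 1-s$. With strict externalities and $h\in\mathcal H$, the equation $U^h(d)=t$ has at most one solution $d(h)$, by Proposition A1. Call $h$ *stable* if $d(h')$ exists and has the same tiering and the same blocks for all $h'\in\mathcal H$ near $h$.

**Lemma 4.** *Let externalities be strict. If $s\in\mathcal S(f)$ for all $f$ in a nonempty open subset of $\mathcal F$, then there is a steep, stable density.*

Fix such an $h$ and a tier $T$ of $d(h)$. Let its blocks be $B_1,\dots,B_m$, with offsets $\zeta_1<\dots<\zeta_m$, and choose any representatives $i_k\in B_k$. Let $V_k(q_1,\dots,q_m)$ be the expected externality of $i_k$ when $A$ plays 1, later tiers play 0, and each other member of $B_r$ plays 1 independently with probability $q_r$. This is a polynomial. Write $q_r(\theta)=H(\theta-\zeta_r)$.

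**Lemma 5.** *Let externalities be strict, let $h$ be steep and stable, and let $m\ge2$. There are $\lambda_1,\dots,\lambda_m>0$ such that the polynomials $\Omega_{kl}=\lambda_l\partial_kV_l-\lambda_k\partial_lV_k$ have the following properties.*

*(i) For every $b\neq0$,*
$$
\sum_{(k,l):\,\zeta_k-\zeta_l=b}\Omega_{kl}\big(X_{\zeta_k-\zeta_1},\dots,X_{\zeta_k-\zeta_m}\big)=0
$$
*as a polynomial in indeterminates $X_a$, one for each distinct value $a$ of the differences $\zeta_k-\zeta_r$.*

*(ii) For every $k$, $\ \sum_{l\ne k}\int\Omega_{kl}(q(\theta))\,q_k'(\theta)q_l'(\theta)\,d\theta=0$.*

The idea is that the $m$ representatives must stay indifferent as the noise changes, while only $m-1$ gaps can adjust. Some weighted sum of their incentives must therefore be insensitive to every small change of the noise. The steep tail turns this insensitivity into polynomial identities. With aggregative externalities, these identities force the tier to be aligned.

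### 5.4 Discussion

First, the Planner's problem has a continuum of solutions as soon as some $w_i$ is nonconstant, because $\mathcal S(f)$ is connected and contains distinct divide-and-conquer schemes. Identical players need not be paid alike. Uniqueness and symmetry in Heijmans's theorem come from fixing $z=0$, which restricts behavior only on a vanishing range of signals.

Second, the Laplacian scheme is usually not the cheapest. By Lemma 1(iii), $\sum_i s_i$ is minimized over $\mathcal S(f)$ by a divide-and-conquer scheme, whereas $s^*$ costs the average over all orderings. So $s^*$ is cheapest exactly when swapping neighbors never changes the cost. In the aggregative case, this means that the functions $w_i$ differ only by constants.

Third, robustness gives a reason to choose $s^*$ all the same. Under the assumptions of Corollary 1, a Planner who faces unaligned players, is slightly unsure of the noise, and does not want to rank players in tiers has no other option.

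## 6 Special Cases and Extensions

### 6.1 Externalities That Depend on Identities

**Proposition 1.** *Let externalities be strict but not necessarily aggregative.*

*(i) $\mathcal S(f)$ is the same for all $f\in\mathcal F$ if and only if $\mathcal N$ is aligned.*

*(ii) For all $w$ outside a closed set of Lebesgue measure zero, the conclusions of Theorem 2 hold with "$T$ is aligned" replaced by "$|T|=2$".*

Theorem 2 does not extend to every strict $w$. Suppose $w_i(S)=\sum_{j\in S}w_{ij}$ with all $w_{ij}>0$. Split the players into two groups, with one offset per group. Then $U$ is an affine function of the probability that a given member of the first group precedes a given member of the second. That probability takes all values in $[0,1]$ under any $f$. Hence a noise-proof segment passes through $s^*$ even if $\mathcal N$ is not aligned.

### 6.2 Player-Specific Noise

Now let the errors be independent with densities $(f_1,\dots,f_N)\in\mathcal F^N$, as in Frankel, Morris and Pauzner (2003). In this setting the classification covers all strict externalities.

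**Proposition 2.** *Let externalities be strict. A scheme $s$ implements $\tilde x$ under every profile in $\mathcal F^N$ if and only if there is a tiering in which every tier is aligned and has $s_T\in\mathcal C(T|A)$. In particular, $s^*$ does so if and only if $\mathcal N$ is aligned.*

### 6.3 Priors with a Kink

Heijmans's Theorem 1(i) is stated for all continuous priors. The next result shows that it fails in that generality, so smoothness cannot simply be dropped from our Theorem 1(ii). The limit statements of this paper need only continuity.

**Proposition 3.** *Let $N=2$, $w_i(n)=n$, $c_i=1/2$, and $f(\eta)=6(1/4-\eta^2)$ on $[-1/2,1/2]$. Let $g(x)$ be proportional to $e^{-5|x|}$, on $\mathbb R$ or on $[-2,2]$. For all sufficiently small $\varepsilon$, no scheme makes $p^{(0,0)}$ the unique equilibrium.*

## 7 Concluding Remarks

Many subsidy schemes move a coordination game to a given critical state. With strict, aggregative externalities and i.i.d. noise, those that do not rely on the noise distribution are built from three devices: separating players into tiers, giving the members of a tier equal offsets, and using a weighted potential within a tier. If noise distributions can differ across players, the second device is lost.

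We have not classified the noise-proof schemes when externalities are only weakly increasing, or for the exceptional payoffs of Proposition 1(ii). Theorem 1 covers both cases for each given noise density.

## Appendix A: Two Auxiliary Results

**Proposition A1.** *(i) $U^h(d)$ is jointly continuous in the density $h$ (in $L^1$) and in $d\in\mathcal D$. Hence, for each $t$, the set of densities $h$ with $t\in U^h(\mathcal D)$ is closed.*

*(ii) If externalities are strict and $h\in\mathcal H$, then $U^h$ is injective on $\mathcal D$. The solution $d(h)$ of $U^h(d)=t$ is continuous on the subset of $\mathcal H$ where it exists.*

*Proof.* (i) The product densities of $(\xi_1,\dots,\xi_N)$ under $h$ and $h'$ are at $L^1$ distance at most $N\|h-h'\|_1$. So $\|U^h(d)-U^{h'}(d)\|\le NM\|h-h'\|_1$ for every $d$. For fixed $h$, continuity in $d$ follows from bounded convergence, because each $\xi_j-\xi_i$ is finite and has no atoms. Closedness follows from the compactness of $\mathcal D$.

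(ii) We first note a strict monotonicity. Suppose $d_{ij}\ge d'_{ij}$ for all $j$, with strict inequality for some $j$. The predecessor set of $i$ under $d$ then contains the one under $d'$. The inclusion is strict with positive probability, since $\xi_j-\xi_i$ has full support. Hence $U_i^h(d)>U_i^h(d')$.

Now let $U^h(d)=U^h(d')$. Take offsets $z^n$ and $z'^n$ whose arrays converge to $d$ and $d'$. After passing to a subsequence and relabeling the players, $z_i^n-z_i'^n$ is nonincreasing in $i$ for every $n$. Then $d_{ij}\ge d'_{ij}$ whenever $i<j$.

The strict monotonicity gives $d_{1j}=d'_{1j}$ for all $j$. Suppose rows $1,\dots,i-1$ of the two arrays agree. Antisymmetry gives $d_{ij}=d'_{ij}$ for $j<i$, and the strict monotonicity then shows that row $i$ agrees. By induction, $d=d'$.

Finally, if $h^n\to h$, every limit point of $d(h^n)$ solves $U^h(d)=t$ by (i), and so equals $d(h)$. ∎

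**Proposition A2.** *Let $Q_j(u)=a_j(u+b_j)^2$ for finitely many distinct pairs $(a_j,b_j)$ with $a_j>0$, and let $E_j=\exp(-e^{Q_j})$. Consider the functions $E_j'\prod_kE_k^{\alpha_k}$, indexed by $j$ and by vectors $\alpha$ of nonnegative integers. They are linearly independent on every half-line $(-\infty,u_0)$.*

*Proof.* Let $\beta$ be $\alpha$ with one added to coordinate $j$. The function indexed by $(j,\alpha)$ has absolute value $|Q_j'|\exp(Q_j-\sum_k\beta_ke^{Q_k})$. Take two distinct indices $(j,\alpha)$ and $(l,\tilde\alpha)$. As $u\to-\infty$, the logarithm of the ratio of their absolute values is
$$
O(1)+Q_j-Q_l-\sum_k(\beta_k-\tilde\beta_k)e^{Q_k}.
$$
The difference of any two distinct $Q$'s is a nonconstant polynomial, so it tends to $\pm\infty$. If $\beta\ne\tilde\beta$, the largest exponential with a nonzero coefficient therefore dominates the display. If $\beta=\tilde\beta$, then $j\ne l$ and $Q_j-Q_l$ dominates. In both cases the display tends to $\pm\infty$. Any nontrivial finite linear combination thus has one term that dominates all the others, and cannot vanish identically. ∎

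## Appendix B: Proofs

Let $W_i(q)$ be the expectation of $w_i$ when each $j\ne i$ plays 1 independently with probability $q_j$. Then
$$
U_i(z)=\int W_i\big((H(u+z_i-z_j))_j\big)\,h(u)\,du .
$$
Writing the state as $v+\varepsilon u$, we also have
$$
D_i(v;y)=\frac{\int\Big[v+\varepsilon u+W_i\Big(\big(H(u+\tfrac{v-y_j}{\varepsilon})\big)_j\Big)\Big]g(v+\varepsilon u)h(u)\,du}{\int g(v+\varepsilon u)h(u)\,du}-c_i+s_i. \tag{3}
$$

**PROOF OF LEMMA 1**

(i) Under the hypothesis, for every realization of the noise, the predecessors of $i$ under $z$ include those under $z'$. A common shift does not change the ordering.

(ii) Sort the offsets. Whenever two consecutive offsets differ by more than 1, shift all the higher ones down until that gap is 1. Almost surely this leaves the ordering unchanged. Then shift all offsets so that the smallest is 0. Compactness follows from the continuity of $U$.

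(iii) The vector $U(z)$ is an expectation over orderings. Offsets spaced one unit apart produce any prescribed ordering almost surely. ∎

By (ii) and continuity, $U^h(\mathcal D)=U(\mathbb R^N)$ for noise with bounded support. Hence, with $t=c-\tilde x\mathbf 1-s$,
$$
s\in\mathcal S(f)\iff t\in U^h(\mathcal D)\qquad(f\in\mathcal F). \tag{4}
$$

**PROOF OF LEMMA 2**

By (3), $D_i$ is continuous, and it is nonincreasing in $y$. It is negative for $v<c_i-s_i-\max w_i-\varepsilon/2$ and positive for $v>c_i-s_i-\min w_i+\varepsilon/2$.

Put $\overline y^0=(+\infty,\dots,+\infty)$ and
$$
\overline y_i^{n+1}=\sup\{v:D_i(v;\overline y^n)\le0\}.
$$
By induction the sequence is nonincreasing. It is bounded from $n=1$ on, and $D_i(\overline y_i^{n+1};\overline y^n)=0$. Its limit $\overline y$ is therefore indifferent.

Let $y$ be indifferent with $y\le\overline y^n$. Then $D_i(y_i;\overline y^n)\le0$ for all $i$, so $y\le\overline y^{n+1}$. Hence $\overline y$ is the largest indifferent vector. Symmetrically, the iteration $\underline y_i^{n+1}=\inf\{v:D_i(v;\underline y^n)\ge0\}$, started from $-\infty$, converges to the smallest one.

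(i) If every opponent $j$ plays 1 above $\overline y_j^n$, player $i$'s gain at $v$ is at least $D_i(v;\overline y^n)$. This is positive for $v>\overline y_i^{n+1}$. By induction, surviving strategies play 1 above $\overline y_i$. Also, for $v>\overline y_i$ and large $n$, we have $D_i(v;\overline y)\ge D_i(v;\overline y^n)>0$. The symmetric statements hold below $\underline y_i$. So if $\underline y=\overline y$, the profile $p^{\overline y}$ is an equilibrium and no other profile survives.

(ii) If $y$ is indifferent, all states compatible with the signal $y_i$ lie in $I_s$. At $v=y_i$, the posterior density of $u$ in (3) is therefore $h(u)$ times a factor between $1/(1+\kappa_s(\varepsilon))$ and $1+\kappa_s(\varepsilon)$. Replacing it by $h$ changes the expectation of $W_i$ by at most $M\kappa_s(\varepsilon)$. Since $|\varepsilon u|\le\varepsilon/2$, the first bound follows.

Let $i$ maximize $\overline y_i-\underline y_i$. Lemma 1(i) gives $U_i(\overline y/\varepsilon)\ge U_i(\underline y/\varepsilon)$. Applying the first bound to both vectors gives $\overline y_i-\underline y_i\le2\rho$. ∎

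**PROOF OF THEOREM 1**

(i) Let $\gamma=\operatorname{dist}(s,\mathcal S(f))$. By Lemma 1(ii), $\gamma=\|t-U(z)\|$ for some $z\in[0,N-1]^N$. For an indifferent $y$, write $y'=y-\tilde x\mathbf 1$. Lemma 2(ii) gives
$$
\|y'+U(y'/\varepsilon)-t\|\le\rho,
$$
and hence $\|y'\|\ge\gamma-\rho$.

Let $i$ maximize $y_i'-\varepsilon z_i$. Then $U_i(y'/\varepsilon)\ge U_i(z)$, so $y_i'\le\gamma+\rho$. For every $j$,
$$
y_j'\le y_i'+\varepsilon(z_j-z_i)\le\gamma+\rho+(N-1)\varepsilon .
$$
Taking a minimizer instead gives the matching lower bound. Thus $\|y'\|\le\gamma+\rho+(N-1)\varepsilon$.

For a surviving profile $p$, Lemma 2 now gives
$$
\operatorname{err}(p)\le\max\{\|\underline y'\|,\|\overline y'\|\}\le\gamma+\rho+(N-1)\varepsilon
$$
and
$$
\operatorname{err}(p)\ge\max_i\max\{\underline y_i',-\overline y_i'\}\ge\|\underline y'\|-2\rho\ge\gamma-3\rho .
$$
These imply the stated bound. Since $\mathcal S(f)$ is closed, $\gamma=0$ exactly when $s\in\mathcal S(f)$.

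(ii) Let $y=\tilde x\mathbf 1+\varepsilon z$. Because $D_i$ is continuous in the signal, $p^y$ is an equilibrium only if $y$ is indifferent. By (3), exactly one scheme $s^\varepsilon$ makes $y$ indifferent, and $s^\varepsilon$ is bounded in $\varepsilon$. All the intervals $I_{s^\varepsilon}$ therefore lie in one compact interval $I$. Lemma 2(ii) gives $s^\varepsilon=c-\tilde x\mathbf 1-U(z)+O(\varepsilon)$.

It remains to show that $\underline y=\overline y$ under $s^\varepsilon$. Suppose $\Delta=\max_j(\overline y_j-\underline y_j)>0$, attained at $i$. For $\tau\in[0,\Delta]$, put
$$
\varphi(\tau)=D_i(\underline y_i+\tau;\underline y+\tau\mathbf 1).
$$
The term $W_i$ in (3) does not depend on $\tau$. Differentiating gives
$$
\varphi'(\tau)=1+\operatorname{Cov}\Big(\frac{g'}{g}(\underline y_i+\tau+\varepsilon u),\ \varepsilon u+W_i\Big),
$$
with the covariance taken under the posterior on $u$. Its absolute value is at most $(1+M)\,\omega(\varepsilon)$, where $\omega$ is the modulus of continuity of $g'/g$ on $I$. Hence $\varphi'>0$ for small $\varepsilon$.

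Since $\overline y\le\underline y+\Delta\mathbf 1$, with equality in coordinate $i$,
$$
0=D_i(\overline y_i;\overline y)\ge\varphi(\Delta)>\varphi(0)=0 .
$$
This is a contradiction. So $\underline y=y=\overline y$, and Lemma 2(i) applies. ∎

**PROOF OF LEMMA 3**

Throughout, $U$ refers to the game among $T$. One inclusion is Lemma 1(iii). For the other, take $s_T\in\mathcal C(T|A)$ and put $t_i=c_i-\tilde x-s_i$.

For $P\subseteq T$, order $P$ in any way and put
$$
\Phi(P)=\sum_{i\in P}\lambda_iw_i\big(A\cup\{j\in P:j\text{ precedes }i\}\big).
$$
By (2), swapping neighbors does not change this sum, so it does not depend on the ordering. Monotonicity of the $w_i$ gives
$$
\sum_{i\in P}\lambda_it_i\ge\Phi(P),\quad\text{with equality for }P=T .
$$

The map $U$ is bounded and continuous. By Brouwer's theorem, for each integer $n\ge 1$ there is $y^n$ with $y^n=t-U(ny^n)$. Pass to a subsequence along which $y^n\to y$, and let $P=\{i:y_i<0\}$. For large $n$, under the offsets $ny^n$, the members of $P$ almost surely precede all other members of $T$. Therefore
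$$
\sum_{i\in P}\lambda_iy_i^n=\sum_{i\in P}\lambda_it_i-\Phi(P)\ge0,
$$
which forces $P=\emptyset$. Since also $\sum_{i\in T}\lambda_iy_i^n=0$, we get $y=0$. Thus $t=\lim U(ny^n)$ lies in the compact range of $U$. ∎

**PROOF OF LEMMA 4**

By (4), there is an open $L^1$ ball of densities in which every $h$ with bounded support satisfies $t\in U^h(\mathcal D)$. Such densities are dense in the ball. By Proposition A1(i), every density in the ball therefore satisfies it. Let $O$ be the intersection of the ball with $\mathcal H$. It is nonempty, and $d(\cdot)$ is defined and continuous on it.

Choose $h_0\in O$ to maximize the number of pairs with $0<|d_{ij}(h_0)|<\infty$. By continuity, these pairs keep that property near $h_0$. By maximality, no other pair acquires it. By continuity again, entries equal to $0$, $+\infty$ or $-\infty$ keep their values near $h_0$. So every $h\in\mathcal H$ close enough to $h_0$ is stable.

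Steep densities are dense in $\mathcal H$. To see this, replace a density far to the left by the derivative of $\exp(-e^{u^2})$, interpolate linearly over a short interval, and renormalize. Hence some stable density is steep. ∎

**PROOF OF LEMMA 5**

*Step 1: the weights.* Let $\psi$ be smooth with compact support. For small $|\delta|$, the function $h_\delta=h+\delta\psi'$ is a density in $\mathcal H$, with distribution function $H_\delta=H+\delta\psi$. For $\omega\in\mathbb R^m$, define
$$
G_k(\delta,\omega)=\int V_k\big((H_\delta(u+\omega_k-\omega_r))_r\big)\,h_\delta(u)\,du .
$$
Because $h$ is bounded and continuous, dominated convergence shows that $G$ is continuously differentiable.

Let $J=\partial_\omega G(0,\zeta)$. Its rows sum to zero. For $l\ne k$, strictness gives
$$
J_{kl}=-\int\partial_lV_k(q(\theta))\,q_k'(\theta)q_l'(\theta)\,d\theta<0 .
$$
So $-J$ is the generator of an irreducible finite Markov chain. Its kernel consists of the constant vectors, and its stationary distribution $\lambda$ is strictly positive and satisfies $\lambda^{\top}J=0$. Neither $J$ nor $\lambda$ depends on $\psi$.

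Column $k$ of $\lambda^\top J=0$ reads $\sum_{l\ne k}(\lambda_lJ_{lk}-\lambda_kJ_{kl})=0$. This is (ii).

*Step 2: a first-order condition.* By stability, $d(h_\delta)$ has the same tiering and blocks as $d(h)$ for small $|\delta|$. Let $\zeta(\delta)$ be its block offsets in $T$, normalized by $\zeta_1(\delta)=\zeta_1$. Then $\zeta(\delta)\to\zeta$ as $\delta\to0$, and $G_k(\delta,\zeta(\delta))=t_{i_k}$ for all $k$. Therefore
$$
0=\delta\,\partial_\delta G(0,\zeta)+J(\zeta(\delta)-\zeta)+o\big(|\delta|+\|\zeta(\delta)-\zeta\|\big).
$$
The matrix $J$ is injective on vectors whose first coordinate is zero, so $\|\zeta(\delta)-\zeta\|=O(\delta)$. Multiply by $\lambda^\top$, divide by $\delta$, and let $\delta\to0$. This gives $\lambda^\top\partial_\delta G(0,\zeta)=0$.

Put $\psi_k(\theta)=\psi(\theta-\zeta_k)$. Differentiating $G_k$ and integrating by parts,
$$
\partial_\delta G_k(0,\zeta)=\int\Big[\sum_l\partial_lV_k(q)\,\psi_l\,q_k'+V_k(q)\,\psi_k'\Big]d\theta
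=\int\sum_{l\ne k}\partial_lV_k(q)\,\big(\psi_lq_k'-\psi_kq_l'\big)\,d\theta .
$$
Multiplying by $\lambda_k$ and summing over $k$ gives
$$
\int\sum_k\psi_k(\theta)\sum_{l\ne k}\Omega_{kl}(q(\theta))\,q_l'(\theta)\,d\theta=0. \tag{5}
$$

*Step 3: the identities.* Substitute $\theta=u+\zeta_k$ in the $k$th term of (5). Since $\psi$ is arbitrary and all the functions are continuous,
$$
\sum_k\sum_{l\ne k}\Omega_{kl}\big((H(u+\zeta_k-\zeta_r))_r\big)\,h(u+\zeta_k-\zeta_l)=0\qquad\text{for all }u .
$$
Let $P_b$ be the polynomial in (i). The display says that $\sum_{b\ne0}P_b\,h(u+b)=0$ when each $X_a$ is replaced by $H(u+a)$. For sufficiently negative $u$, we have $H(u+a)=C\exp(-e^{(u+a)^2})$ for each of the finitely many values $a$. By Proposition A2, every coefficient of every $P_b$ is zero. ∎

**PROOF OF THEOREM 2**

By Theorem 1(i), implementation under $f$ means $s\in\mathcal S(f)$. The set of such $f$ is closed, by (4) and Proposition A1(i). So the last sentence of the theorem follows from the equivalence. That (i) implies (ii) is immediate.

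*(iii) implies (i).* Fix $f$. In each tier, choose offsets that produce $s_T$ in the game among $T$. Equal offsets do so if $s_T=s^*(T|A)$, and Lemma 3 supplies offsets otherwise. Add a constant to each tier's offsets so that earlier tiers almost surely precede later ones. The resulting $z$ satisfies $s=c-\tilde x\mathbf 1-U(z)$.

*(ii) implies (iii).* Take a steep, stable $h$ from Lemma 4, and use the tiering of $d(h)$. For each tier, $t_T$ is an expectation over orderings of $T$, so $s_T\in\mathcal C(T|A)$. If $T$ has one block, these orderings are equally likely and $s_T=s^*(T|A)$. It remains to show that a tier with $m\ge2$ blocks is aligned.

Choose representatives and apply Lemma 5. For $0\le n\le|T|-2$, put
$$
\mu_k(n)=\frac{\lambda_k}{|B_k|}\big[w_{i_k}(|A|+n+1)-w_{i_k}(|A|+n)\big].
$$
For $k\ne l$, remove from $T$ one member of $B_k$ and one member of $B_l$. Let $n_{kl}$ count the remaining members who play 1, when members of $B_r$ do so independently with probability $q_r$. Because externalities are aggregative, $\lambda_k\partial_lV_k=|B_k||B_l|\,\mathbb E_q\,\mu_k(n_{kl})$. Hence
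$$
\Omega_{kl}(q)=|B_k||B_l|\;\mathbb E_q\big[\mu_l(n_{kl})-\mu_k(n_{kl})\big]. \tag{6}
$$
We use the following fact, which is the linear independence of the Bernstein polynomials. A function on $\{0,\dots,K\}$ is zero if its expectation vanishes under every binomial distribution with $K$ trials.

The largest difference, $\zeta_m-\zeta_1$, is attained only by the pair $(m,1)$. So Lemma 5(i) gives $\Omega_{m1}=0$. Setting all $q_r$ equal in (6) makes $n_{m1}$ binomial, and thus $\mu_1=\mu_m$.

Next let $1<l<m$, and take $b=\zeta_m-\zeta_l$ in Lemma 5(i). The indeterminate $X_{\zeta_m-\zeta_1}$ occurs only in the term $(m,l)$, where it is the first argument. Hence $\partial_1\Omega_{ml}=0$. Write $\nu_l=\mu_l-\mu_m$. By (6),
$$
\partial_1\Omega_{ml}=|B_1||B_l||B_m|\;\mathbb E_q\big[\nu_l(n')_{+}-\nu_l(n')\big],\qquad \nu_l(n')_+:=\nu_l(n'+1),
$$
where $n'$ is the count among the $|T|-3$ players left after also removing one member of $B_1$. Setting all $q_r$ equal shows that $\nu_l$ is constant in $n$.

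Thus every $\nu_l=\mu_l-\mu_m$ is a constant, with $\nu_1=\nu_m=0$. By (6), Lemma 5(ii) becomes
$$
\sum_{l\ne k}|B_l|\,(\nu_l-\nu_k)\int q_k'q_l'\,d\theta=0\qquad\text{for every }k .
$$
All the integrals are positive. Choosing $k$ to maximize $\nu_k$ shows that the $\nu_l$ are all equal. Hence $\mu_1=\dots=\mu_m$.

The representatives were arbitrary. So any two players in different blocks have marginal externalities that are positive multiples of each other over the tier's range. Since $m\ge2$, two players in the same block can each be compared with a player in another block. Hence $T$ is aligned. ∎

**PROOF OF COROLLARY 1**

The aligned case is Lemma 3. If $\mathcal N$ is not aligned, Theorem 2 shows that $s^*$ is the only noise-proof scheme with a single tier.

The schemes in Theorem 2(iii) with at least two tiers form a compact set. It suffices to show that none of them equals $s^*$. Take one of them. Fix $h\in\mathcal H$ and densities $h^n\to h$ with bounded support. The construction in the proof that (iii) implies (i) gives $t=U^{h^n}(d^n)$, where $d^n$ can be taken to have infinite gaps between the tiers. A limit point $d$ has an infinite entry and satisfies $U^h(d)=t$. The scheme $s^*$ corresponds to $d=0$, and $U^h$ is injective. ∎

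**PROOF OF PROPOSITION 1**

(i) Sufficiency is Lemma 3. Conversely, suppose the range of $U$ is the same compact set for all $f\in\mathcal F$. Take a steep $h$, let $d$ be the array of the offsets $z_i=2^i$, and put $t=U^h(d)$.

Approximating $h$ by densities with bounded support shows that $t$ lies in the common range. By Proposition A1, $d(\cdot)$ is then defined and continuous on all of $\mathcal H$. The off-diagonal entries of $d(h)=d$ are finite and nonzero. So $h$ is stable, with one tier and singleton blocks.

The differences $2^k-2^l$ with $k\ne l$ are all distinct. Lemma 5(i) therefore gives $\Omega_{kl}=0$ for all $k\ne l$. Evaluating these polynomials at the points of $\{0,1\}^N$ gives (2).

(ii) The proof of Theorem 2 uses aggregativity only to show that tiers with $m\ge2$ blocks are aligned. Tiers of two players are always aligned. So it suffices to exclude, for generic $w$, tiers with $|T|\ge3$ and $m\ge2$.

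In such a tier, Lemma 5(i) still gives $\Omega_{m1}=0$. Evaluating at $q=0$ and at $q=\mathbf 1$ and eliminating the weights gives
$$
\partial_mV_1(\mathbf 1)\,\partial_1V_m(0)=\partial_mV_1(0)\,\partial_1V_m(\mathbf 1).
$$
This is a polynomial equation in the numbers $w_i(S)$. Because $|T|\ge3$, the number $w_{i_1}((A\cup T)\setminus\{i_1\})$ enters only through $\partial_mV_1(\mathbf 1)$. Its coefficient in the equation is $|B_m|\,\partial_1V_m(0)>0$, so the equation is nontrivial.

There are finitely many choices of $A$, $T$, blocks and representatives. The union of the corresponding zero sets is closed and has measure zero. ∎

**PROOF OF PROPOSITION 2**

The proofs of Lemmas 1–3, Theorem 1(i) and Proposition A1 use the independence of the errors, but not the equality of their distributions. They apply to profiles of densities after a common rescaling. Sufficiency follows from Lemma 3, by separating the tiers as in the proof of Theorem 2.

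For necessity, the argument of Lemma 4 gives an open subset of $\mathcal H^N$ on which $d(\cdot)$ exists and has a constant tiering. Choose a profile in it with $H_j(u)=C_j\exp(-e^{ju^2})$ for all sufficiently negative $u$. As before, $s_T\in\mathcal C(T|A)$ for each tier.

In a tier with at least two members, treat every player as a separate block, whether or not offsets coincide. Put $q_j(\theta)=H_j(\theta-z_j)$. Steps 1 and 2 of the proof of Lemma 5 do not use that the offsets are distinct. We may now perturb $H_k$ alone, so (5) holds with $\psi_k$ arbitrary and all other $\psi_l$ equal to zero. Hence
$$
\sum_{l\ne k}\Omega_{kl}(q(\theta))\,q_l'(\theta)=0\qquad\text{for all }\theta\text{ and }k .
$$
Proposition A2, with $Q_j(\theta)=j(\theta-z_j)^2$, gives $\Omega_{kl}=0$ for all $k\ne l$. Evaluating at the points of $\{0,1\}^T$ shows that the tier is aligned.

If $\mathcal N$ is aligned, then $s^*\in\mathcal C(\mathcal N|\emptyset)$ has the stated form. Conversely, suppose $s^*$ has that form with a first tier $T\ne\mathcal N$. With $\Phi$ as in the proof of Lemma 3, we then have $\sum_{i\in T}\lambda_it_i=\Phi(T)$. But under $s^*$ the vector $t$ averages over all orderings of $\mathcal N$, including those in which an outsider precedes a member of $T$. Strictness gives $\sum_{i\in T}\lambda_it_i>\Phi(T)$, a contradiction. So there is a single tier, and it is aligned. ∎

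**PROOF OF PROPOSITION 3**

With zero subsidies, put $\varphi(X)=D_i(X;(X,X))$. By (3),
$$
\varphi(X)=X+\mathbb E_X[\varepsilon u+H(u)]-\tfrac12,
$$
where $\mathbb E_X$ uses the density proportional to $h(u)e^{-5|X+\varepsilon u|}$. Symmetry gives $\varphi(0)=0$. So $s=0$ is the only scheme under which $p^{(0,0)}$ can be an equilibrium.

Since $g$ is Lipschitz, we may differentiate under the integral:
$$
\varphi'(0)=1-5\,\mathbb E_0\big[\varepsilon|u|+|H(u)-\tfrac12|\big]\longrightarrow 1-\tfrac54<0\qquad(\varepsilon\to0).
$$
For small $\varepsilon$, the function $\varphi$ is therefore negative just to the right of 0, while $\varphi(1)>0$. So $\varphi(X)=0$ for some $X\in(0,1)$.

The density $f$ is log-concave, so signals have the monotone likelihood ratio property. The posterior on $x$ then increases with the signal in the sense of first-order stochastic dominance (Milgrom, 1981). Hence $D_i(v;(X,X))$ is nondecreasing in $v$, and $p^{(X,X)}$ is a second equilibrium. ∎
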